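\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{A short convergence proof for the two-step two-dimensional minimum residual method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the convergence theorem of Beik, Benzi and Najafi-Kalyani for the two-step two-dimensional minimum residual (TSTMR) method, applied in exact arithmetic to a real nonsingular linear system. The theorem assumes that the origin lies outside the field of values of at least one of two preconditioned matrices. We derive it in a few lines from the Pythagorean theorem and compactness, with no computation of step lengths and no matrix estimates. The proof gives a contraction factor independent of the step and of the initial guess. It requires only that the quadratic forms of the two matrices do not vanish together at a nonzero real vector, and this weaker condition is also necessary for convergence from every initial guess. An explicit factor, never larger than the original one, is obtained separately.
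\end{abstract}
\end{frontmatter}

\section{Introduction}

Our subject is the iterative solution of
\begin{equation}\label{main}
Ax=b,
\end{equation}
with $A\in\R^{n\times n}$ nonsingular and $b\in\R^n$, by methods that alternate between two splittings $A=\tilde M-\tilde N=\hat M-\hat N$. Throughout, $\tilde M$ and $\hat M$ are real and nonsingular, initial guesses are real, and arithmetic is exact.

We begin with some notation and earlier results. The Euclidean inner product is written $\ip{\cdot}{\cdot}$, and $\|\cdot\|$ stands for the associated vector and matrix norms. The two preconditioned matrices are
\[
B:=A\tilde M^{-1}\quad\text{and}\quad C:=A\hat M^{-1}.
\]
A nonsingular $W\in\R^{n\times n}$ has symmetric part $\mathcal H(W)$, skew-symmetric part $\mathcal S(W)$ and field of values $\mathcal F(W)=\{\ip{Wy}{y}: y\in\mathbb C^n,\ \|y\|=1\}$. We also set
\[
\xi(W):=\min_{y\in\R^n,\ \|y\|=1}|\ip{Wy}{y}|\quad\text{and}\quad q(W):=\sqrt{1-\xi(W)^2/\|W\|^2}.
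\]

The Hermitian and skew-Hermitian splitting (HSS) method of Bai et al.\ \cite{BGN} takes $\tilde M=\alpha I+\mathcal H(A)$ and $\hat M=\alpha I+\mathcal S(A)$ with $\alpha>0$. Yang et al.\ \cite{YCW} added a residual-minimizing line search to each half-step, which gives the MRHSS method. Beik et al.\ \cite{BBN} allowed general splittings and replaced the lines by planes, which gives the TSTMR method. Their main result \cite[Theorems 2.5 and 2.8]{BBN} assumes that
\begin{equation}\label{fov}
0\notin\mathcal F(B)\cap\mathcal F(C)
\end{equation}
and that the $2\times2$ Gram matrices arising in the method are nonsingular. It states that the residuals satisfy $\|r^{(k+1)}\|\le\mathcal L_k\|r^{(k)}\|$ with $0<\mathcal L_k<1$, and that the method converges. The proof bounds the largest eigenvalue of each Gram matrix and treats the first iteration separately. Since the resulting $\mathcal L_k$ depends on the iterates, convergence takes a further limiting argument.

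The shortest route that we know in the existing literature is the classical argument of Elman \cite{Elman,EES}; see \cite{LT} for its history and \cite{GN} for a recent extension. It applies to TSTMR as follows. A half-step from the residual $r$ to the residual $s$ is a minimization, so it does at least as well as a line search. Solving the line search and estimating the result gives
\begin{equation}\label{elman}
\|s\|^2\le\min_{\beta}\|r-\beta Br\|^2=\|r\|^2-\frac{\ip{Br}{r}^2}{\|Br\|^2}\le q(B)^2\|r\|^2,
\end{equation}
and likewise for $C$. Finally, compactness of the unit sphere shows that $\xi>0$ for whichever of the two matrices has a field of values that excludes the origin.

In this paper we show that the comparison, the line search and the estimate in \eqref{elman} can all be dropped. Two ingredients of the classical argument suffice: the Pythagorean theorem, which underlies the minimization property, and compactness. The proof treats both half-steps, and all $k\ge0$, at once. It needs no assumption on the Gram matrices, and it uses \eqref{fov} only through the following consequence:
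\begin{equation}\label{joint}
\text{no nonzero } y\in\R^n \text{ satisfies }\ \ip{By}{y}=\ip{Cy}{y}=0.
\end{equation}
Indeed, such a vector would place the origin in both fields of values. Condition \eqref{joint} is strictly weaker than \eqref{fov}, and it is necessary for convergence from every initial guess.

The principles involved are not new. Combining strict descent with compactness is standard in optimization \cite{Zangwill}. For GMRES in finite dimensions, the equivalence of strict monotonicity and linear convergence for all initial residuals is part of \cite[Proposition 3.1]{Blechta}, and stagnation is described by common zeros of quadratic forms in \cite{FJKM,ZOE}. What we add is the choice of the compact set. It consists of all triples of vectors that obey four orthogonality relations, so the dependence of the search planes on earlier iterates never enters.

The paper has three further sections. Sect.~\ref{sec2} recalls the method and contains the complete proof. Sect.~\ref{sec3}, which that proof does not use, gives an explicit contraction factor and shows that \eqref{joint} is necessary. Sect.~\ref{sec4} concludes.

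\section{The TSTMR method and its convergence analysis}\label{sec2}

Let $j$ run through $0,\frac12,1,\frac32,\ldots$ and let $k$ denote a nonnegative integer. Write $r^{(j)}=b-Ax^{(j)}$ and define the directions
\[
\delta_1^{(k)}=\tilde M^{-1}r^{(k)},\qquad
\delta_1^{(k+\frac12)}=\hat M^{-1}r^{(k+\frac12)},\qquad
\delta_2^{(j)}=\delta_1^{(j)}-\delta_1^{(j-1)}\quad(j\ge1).
\]
The search space $V_j$ is spanned by $\delta_1^{(j)}$ for $j=0,\frac12$, and by $\delta_1^{(j)}$ and $\delta_2^{(j)}$ for $j\ge1$. Starting from any $x^{(0)}$, the TSTMR method \cite[Eqs.\ (9)--(11) and (15)]{BBN} imposes
\begin{equation}\label{method}
x^{(j+\frac12)}\in x^{(j)}+V_j\quad\text{and}\quad r^{(j+\frac12)}\perp AV_j .
\end{equation}
In \cite{BBN} these conditions are solved, for $j\ge1$, by inverting the Gram matrix of $A\delta_1^{(j)}$ and $A\delta_2^{(j)}$. They determine $x^{(j+\frac12)}$ even when that matrix is singular, because $r^{(j+\frac12)}$ is the component of $r^{(j)}$ orthogonal to $AV_j$. We therefore take \eqref{method} as the definition. The next theorem then contains Theorems 2.5 and 2.8 of \cite{BBN}.

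\begin{thm}\label{thm}
Let $A$, $\tilde M$ and $\hat M$ be real nonsingular matrices that satisfy \eqref{joint}, as is the case under \eqref{fov}. Then there is a constant $\mathcal L\in(0,1)$, depending only on $B$ and $C$, such that for every initial guess
\[
\|r^{(k+1)}\|\le\mathcal L\,\|r^{(k)}\|\quad\text{for all } k\ge0,
\]
and $x^{(k)}$ converges to the solution of \eqref{main}.
\end{thm}

\begin{proof}
Let $(r,s,t)=(r^{(k)},r^{(k+\frac12)},r^{(k+1)})$. The vectors $r-s$ and $Br$ lie in $AV_k$, and the vectors $s-t$ and $Cs$ lie in $AV_{k+\frac12}$. Hence \eqref{method} gives
\begin{equation}\label{orth}
s\perp r-s,\qquad s\perp Br,\qquad t\perp s-t,\qquad t\perp Cs.
\end{equation}
By the Pythagorean theorem, every real triple satisfying \eqref{orth} has
\begin{equation}\label{pyth}
\|r\|^2=\|r-s\|^2+\|s\|^2=\|r-s\|^2+\|s-t\|^2+\|t\|^2 .
\end{equation}
So the solutions of \eqref{orth} with $\|r\|=1$ form a closed and bounded set. On this set $\|t\|<1$, for otherwise $r=s=t$, and then \eqref{orth} gives $r\perp Br$ and $r\perp Cr$, contrary to \eqref{joint}. By compactness, $\|t\|\le\mathcal L$ on the set for some $\mathcal L\in(0,1)$. Scaling a triple preserves \eqref{orth}, so all solutions satisfy $\|t\|\le\mathcal L\|r\|$ (if $r=0$, then $t=0$ by \eqref{pyth}). Thus $r^{(k)}\to0$ and $x^{(k)}\to A^{-1}b$.
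\end{proof}

\begin{rem}\label{general}
The only property of $V_j$ used above is that it contains $\delta_1^{(j)}$. Theorem~\ref{thm} therefore holds, with the same $\mathcal L$, for any real search spaces with this property. In particular, it covers the MRHSS method for real data.
\end{rem}

\begin{rem}
It is shown in \cite{BBN} that under \eqref{fov} a singular Gram matrix reveals the exact solution. This remains true under \eqref{joint}. If the Gram matrix at index $j\ge1$ is singular and $r^{(j-1)}\ne0$, then $r^{(j)}=\lambda r^{(j-1)}$ for some real $\lambda$. The proof above, with $B$ and $C$ exchanged when $j$ is not an integer, gives $|\lambda|<1$. Hence $(x^{(j)}-\lambda x^{(j-1)})/(1-\lambda)$ solves \eqref{main}.
\end{rem}

\section{An explicit factor and the necessity of the condition}\label{sec3}

The theorems of \cite{BBN} assert only that a factor exists, but their proof produces, for $k\ge1$, the value
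\begin{equation}\label{Lk}
\mathcal L_k=\sqrt{1-w_k\frac{\xi(B)^2}{\|B\|^2}}\ \sqrt{1-w_{k+\frac12}\frac{\xi(C)^2}{\|C\|^2}},
\qquad
w_j=\frac{\|r^{(j)}\|^2}{\|r^{(j)}\|^2+\|r^{(j)}-r^{(j-1)}\|^2}.
\end{equation}
This quantitative information can also be read off from \eqref{orth}. For nonzero $y,z\in\R^n$, let $\angle(y,z)\in[0,\pi/2]$ be the angle between the lines that they span, so that $\min_{\beta\in\R}\|y-\beta z\|=\|y\|\sin\angle(y,z)$.

\begin{prop}\label{rate}
Let $A$, $\tilde M$ and $\hat M$ be real and nonsingular, and define
\[
\mathcal L_*:=\max_{y\in\R^n,\ \|y\|=1}\ \sin\angle(y,B^Ty)\,\sin\angle(y,Cy).
\]
Then $\|r^{(k+1)}\|\le\mathcal L_*\|r^{(k)}\|$ for all $k\ge0$. Moreover, $\mathcal L_*\le q(B)\,q(C)$, and $\mathcal L_*<1$ if and only if \eqref{joint} holds.
\end{prop}

\begin{proof}
Let $(r,s,t)$ satisfy \eqref{orth}. We may assume that $t\ne0$, and hence that $s\ne0$. For all real $\beta$ and $\gamma$, the relations \eqref{orth} give
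\[
\|s\|^2=\ip{r}{s-\beta B^Ts}\quad\text{and}\quad\|t\|^2=\ip{t}{s-\gamma Cs}.
\]
Applying the Cauchy--Schwarz inequality and minimizing over $\beta$ and $\gamma$, we obtain
\[
\|s\|\le\|r\|\sin\angle(s,B^Ts)\quad\text{and}\quad\|t\|\le\|s\|\sin\angle(s,Cs).
\]
This proves the first claim. For a unit vector $y$, the cosines of the two angles in $\mathcal L_*$ are
\[
\frac{|\ip{By}{y}|}{\|B^Ty\|}\ge\frac{\xi(B)}{\|B\|}\quad\text{and}\quad
\frac{|\ip{Cy}{y}|}{\|Cy\|}\ge\frac{\xi(C)}{\|C\|},
\]
which proves the second. The product of the sines equals one exactly when both cosines vanish, which proves the third.
\end{proof}

Since $w_j\le1$, we have $\mathcal L_*\le q(B)q(C)\le\mathcal L_k$ whenever \eqref{Lk} is defined. The middle bound is the one that Elman's estimate \eqref{elman} provides, and the use of angles in such bounds is classical; see \cite{EE}. The gain in $\mathcal L_*$ comes from measuring both angles at the same vector.

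Next, we show that the hypothesis of Theorem~\ref{thm} cannot be weakened.

\begin{prop}\label{nec}
Let $A$, $\tilde M$ and $\hat M$ be real and nonsingular. If \eqref{joint} fails, then there is an initial guess $x^{(0)}\ne A^{-1}b$ for which \eqref{method} gives $x^{(j)}=x^{(0)}$ for all $j$.
\end{prop}

\begin{proof}
Take $y\ne0$ orthogonal to $By$ and $Cy$, and choose $x^{(0)}$ with $r^{(0)}=y$. Suppose that all residuals up to index $j$ equal $y$. Then $\delta_2^{(j)}=0$ if $j\ge1$, so in every case $AV_j$ is spanned by $By$ or by $Cy$. Thus $y\perp AV_j$ and $r^{(j+\frac12)}=y$. The claim follows by induction.
\end{proof}

For this initial guess, the formulation of \cite{BBN} meets a singular Gram matrix at $k=1$ without having moved from $x^{(0)}$.

\begin{example}
Consider the HSS splittings with $\alpha=1$ for
\[
A=\begin{bmatrix}1&4\\-4&21\end{bmatrix},\qquad
\tilde M=\begin{bmatrix}2&0\\0&22\end{bmatrix},\qquad
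\hat M=\begin{bmatrix}1&4\\-4&1\end{bmatrix}.
\]
For real $y=(y_1,y_2)^T$, a direct computation gives
\[
44\ip{By}{y}=22y_1^2-80y_1y_2+42y_2^2,\qquad
17\ip{Cy}{y}=17y_1^2+80y_1y_2+37y_2^2 .
\]
Both forms are positive at $(1,0)^T$. The first is negative at $(1,1)^T$ and the second at $(1,-1)^T$. Hence both fields of values contain the origin: \eqref{fov} fails and $q(B)=q(C)=1$. On the other hand, the two forms add up to $39y_1^2+79y_2^2$, so \eqref{joint} holds. Block diagonal copies give examples of every even order.

By Remark~\ref{general}, the MRHSS method also converges here from every real initial guess. Thus, for real data, \eqref{fov} is not necessary for that method, although it is quoted as necessary and sufficient in \cite[Sect.~1]{BBN}.
\end{example}

\section{Conclusions}\label{sec4}

For real nonsingular systems and splittings, the convergence theorem for the TSTMR method follows from four orthogonality relations, the Pythagorean theorem and compactness. The method converges from every initial guess exactly when the quadratic forms of the two preconditioned matrices do not vanish together at a nonzero real vector, and the residual norms then decrease geometrically.

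Neither our bounds nor those of \cite{BBN} show any benefit from the second search direction. Quantifying the acceleration observed in the experiments of \cite{BBN} is left for future work.

\end{document}
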